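# A SHORT PROOF OF THE GERSHGORIN-CHERNOFF BOUND FOR EIGENVALUE BASED DETECTION IN SUB-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-antenna receiver can detect an unknown signal by thresholding the largest eigenvalue of its sample covariance matrix. Heimann, Leshem, Zehavi and Weiss bounded the false-alarm probability of this test in closed form, for sub-Gaussian noise that is independent across antennas and thresholds above the sub-Gaussian parameter of the noise. We give a shorter, self-contained proof under the same conditions. The inequality $xy\le(x^2+y^2)/2$ turns one row of the eigenvalue equation into a sum of squares, and a single Gaussian integral handles every term. The proof keeps their exponent and lowers their prefactor for $M$ antennas from $M\,16^{M-1}$ to $M\,2^{M-1}$.

**Index Terms**— Spectrum sensing, largest eigenvalue, false-alarm probability, sub-Gaussian noise, Gaussian linearization

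## 1. INTRODUCTION

A cognitive radio must check that a band is vacant before using it [2]. With several calibrated antennas and no knowledge of the waveform, a natural test statistic is the largest eigenvalue $\hat\lambda_1$ of the sample covariance matrix (SCM) [3]. Setting the threshold requires a bound on the upper tail of $\hat\lambda_1$ when only noise is present.

For Gaussian noise, both exact [4] and asymptotic [5] distributions are available. For sub-Gaussian (SG) data, the standard tool is a covering of the sphere, which gives unspecified constants in [6, Theorem 5.39] and explicit but large ones in [7, Lemma 2]. Liu, Power and Chen [8] bound the operator norm by averaging over the sphere instead. Webb and Lynch-Davies [9] obtain sharp leading thresholds for real matrices by a considerably longer resolvent barrier argument. These estimates are well suited to large dimensions.

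Heimann, Leshem, Zehavi and Weiss [1] derived closed-form error bounds for complex SG data with $M$ antennas and $N$ samples. Their misdetection bound follows at once from Markov's inequality. Their main result, the false-alarm bound, takes more work, and theirs is the only proof of it that we know. It applies Gershgorin's theorem, a union bound and conditioning on one antenna. It then computes the conditional SG parameter of an off-diagonal entry, splits the entry into real and imaginary parts, and bounds the moment generating function (MGF) of the absolute value of each part. Finally, it feeds the result into a second, quoted MGF bound for squares.

The contribution of this paper is to remove this two-stage MGF computation. We separate each off-diagonal entry into two squares *before* taking any expectation. Diagonal and off-diagonal terms then have the same form, and a one-line lemma bounds both. The formula of [1] appears directly, with a smaller constant. The proof also avoids a factorization in [1] that can fail for non-Gaussian noise (Remark 3).

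The ingredients are not new. Reducing to one row and conditioning on its antenna comes from [1], and our use of the eigenvector is the classical proof of Gershgorin's theorem [10]. The lemma is a complex form of the Gaussian linearization used by Hsu, Kakade and Zhang [11]. Bounding a product of SG variables by their squares is a textbook device [12, Lemma 2.7.7]. Our part is to apply that device to the factors $\|\boldsymbol a_i\|$ and $|\boldsymbol a_i^H\boldsymbol a_j|/\|\boldsymbol a_i\|$ of a Gram matrix entry, with unequal weights.

Section 2 fixes the model, and Section 3 states and proves the bounds. Section 4 evaluates the constants in an example, and Section 5 concludes.

## 2. PROBLEM FORMULATION

The receiver observes $\boldsymbol x[1],\dots,\boldsymbol x[N]\in\mathbb C^M$ and decides between

$$
\mathcal H_0:\ \boldsymbol x[n]=\boldsymbol v[n],\qquad
\mathcal H_1:\ \boldsymbol x[n]=\boldsymbol h\,s[n]+\boldsymbol v[n]. \tag{1}
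$$

The noise $\boldsymbol v[n]$ is centered with covariance $\boldsymbol I$. The signal $s[n]$ is centered, is uncorrelated with the noise and has power $\Gamma$. The channel $\boldsymbol h\neq\boldsymbol 0$ is fixed, and we write $\rho=\|\boldsymbol h\|^2\Gamma$. The detector compares

$$
\hat\lambda_1=\lambda_1(\hat{\boldsymbol R}),\qquad
\hat{\boldsymbol R}=\frac1N\sum_{n=1}^N\boldsymbol x[n]\boldsymbol x^H[n], \tag{2}
$$

with a threshold $\delta$. Its error probabilities are

$$
P_{MD}=\mathbb P\{\hat\lambda_1<\delta\mid\mathcal H_1\},\qquad
P_{FA}=\mathbb P\{\hat\lambda_1>\delta\mid\mathcal H_0\}. \tag{3}
$$

A random vector $\boldsymbol a\in\mathbb C^k$ is called $\sigma^2$-SG if

$$
\mathbb E\,e^{2\Re(\boldsymbol z^H\boldsymbol a)}\le e^{\sigma^2\|\boldsymbol z\|^2}
\qquad\text{for all }\boldsymbol z\in\mathbb C^k. \tag{4}
$$

A standard complex Gaussian vector satisfies (4) with equality and $\sigma=1$. For a circularly symmetric scalar, (4) says that the real and imaginary parts are each $\sigma^2/2$-SG in the usual real sense, which is the convention of [1]. A vector of independent $\sigma^2$-SG entries is $\sigma^2$-SG, because both sides of (4) factor.

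Our assumption on the noise is the following.

**(A)** *The $M$ antenna records $\boldsymbol v_i=(v_i[1],\dots,v_i[N])^T$ are independent, and each is $\sigma_w^2$-SG.*

This includes the independent, circularly symmetric SG samples analyzed in [1]. It requires neither identical distributions nor circular symmetry. A unitary change of antenna coordinates preserves $\hat\lambda_1$, so (A) may equally be imposed in the rotated coordinates used in [1].

## 3. PERFORMANCE BOUNDS

We number the theorems as in [1]. Theorem 2 is the main result. Theorem 1 is included for completeness, with its original proof.

**Theorem 1** (Misdetection bound [1])**.** *Under $\mathcal H_1$, put $\boldsymbol b=\boldsymbol h/\|\boldsymbol h\|$ and $V=\frac{2N}{1+\rho}\boldsymbol b^H\hat{\boldsymbol R}\boldsymbol b$, so that $\mathbb EV=2N$. Let $V$ have sub-exponential parameters $(\sigma_1^2,B_1)$, meaning that $\mathbb Ee^{\tau(V-2N)}\le e^{\sigma_1^2\tau^2/2}$ for $|\tau|\le B_1$. If $\delta<1+\rho$, then*

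$$
P_{MD}\le\exp\left[-2N\theta\Big(1-\frac{\delta}{1+\rho}\Big)+\frac{\sigma_1^2\theta^2}{2}\right],
\qquad
\theta=\min\left\{\frac{2N}{\sigma_1^2}\Big(1-\frac{\delta}{1+\rho}\Big),\,B_1\right\}. \tag{5}
$$

**Theorem 2** (False-alarm bound)**.** *Assume (A), and put $d=\delta/\sigma_w^2$. For all $M,N\ge1$ and every $\theta\ge0$ such that $t\triangleq\theta+\frac{M-1}{2}\theta^2<1$,*

$$
P_{FA}\le e^{-N\theta d}\cdot M\cdot2^{M-1}\left[1-\Big(\frac{M-1}{2}\theta^2+\theta\Big)\right]^{-N}. \tag{6}
$$

*For $M\ge2$ and $d>1$, the best admissible choice is*

$$
\theta_*=\frac{\sqrt{(M-1)^2+(2M-1)d^2}-(M-1)-d}{(M-1)\,d}. \tag{7}
$$

*Remark 1.* Theorem 2 of [1] is (6) at $\theta=\theta_*$, with $16^{M-1}$ in place of $2^{M-1}$. For symmetric noise, [1, Remark 4] gives $4^{M-1}$. Both follow from (6). In [1, (17)] the parameter is written as the minimum of $\theta_*$ and the positive root of $t=1$. This minimum is $\theta_*$, since $\theta_*$ is admissible. The condition $d>1$ is equivalent to $\theta_*>0$, which the proof in [1] also requires.

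*Remark 2.* The model in [1] calls the antennas uncorrelated, while its proof uses their independence. Zero correlation alone is not enough. Take $M=2$, $N=1$ and $\boldsymbol v[1]=(g,\epsilon g)^T$, where $g$ is standard complex Gaussian and $\epsilon$ is an independent uniform sign. Then $P_{FA}=e^{-\delta/2}$. For large $\delta$ this exceeds $288e^{-2\delta/3}$, the value of the bound of [1] at $\theta=2/3$.

*Remark 3.* Equation (25) of [1] factors $\mathbb Ee^{\theta(|\Re Z|+|\Im Z|)}$ as $(\mathbb Ee^{\theta|\Re Z|})^2$. Circular symmetry does not justify this. If $Z$ is a complex Gaussian with a bounded, nonconstant, independent random scale, then Jensen's inequality shows that the first quantity is strictly larger. The proof below has no such step.

The only probabilistic estimate needed for Theorem 2 is the following.

**Lemma 1** (Gaussian linearization, cf. [11])**.** *If $\boldsymbol a\in\mathbb C^k$ is $1$-SG and $0\le t<1$, then $\mathbb Ee^{t\|\boldsymbol a\|^2}\le(1-t)^{-k}$.*

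*Proof.* Let $\boldsymbol g\in\mathbb C^k$ be standard complex Gaussian and independent of $\boldsymbol a$. Integrate the second expression below over $\boldsymbol g$ to get the first, and over $\boldsymbol a$, using (4), to get the third:

$$
\mathbb Ee^{t\|\boldsymbol a\|^2}
=\mathbb Ee^{2\sqrt t\,\Re(\boldsymbol g^H\boldsymbol a)}
\le\mathbb Ee^{t\|\boldsymbol g\|^2}=(1-t)^{-k}.\qquad\square
$$

*Proof of Theorem 1.* Since $\hat\lambda_1\ge\boldsymbol b^H\hat{\boldsymbol R}\boldsymbol b$, a miss implies $V<2N\delta/(1+\rho)$. Apply Markov's inequality to $e^{-\theta V}$, and use the hypothesis with $\tau=-\theta$. $\square$

*Proof of Theorem 2.* Put $\boldsymbol a_i=\boldsymbol v_i/\sigma_w$ and write $\boldsymbol a_i=\|\boldsymbol a_i\|\boldsymbol u_i$, where $\boldsymbol u_i$ is a unit vector (a fixed one if $\boldsymbol a_i=\boldsymbol 0$). Under $\mathcal H_0$, the Gram matrix $(\boldsymbol a_i^H\boldsymbol a_j)$ equals $N\hat{\boldsymbol R}^T/\sigma_w^2$, so its largest eigenvalue is $\lambda=N\hat\lambda_1/\sigma_w^2$.

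Let $i$ index an entry of largest modulus in a corresponding eigenvector. Row $i$ of the eigenvalue equation, followed by $xy\le(x^2+y^2)/2$, gives

$$
\theta\lambda
\le\theta\|\boldsymbol a_i\|^2+\sum_{j\ne i}\big(\theta\|\boldsymbol a_i\|\big)\,|\boldsymbol u_i^H\boldsymbol a_j|
\le t\|\boldsymbol a_i\|^2+\frac12\sum_{j\ne i}|\boldsymbol u_i^H\boldsymbol a_j|^2. \tag{8}
$$

Now fix any $i$ and condition on $\boldsymbol a_i$. The $M-1$ scalars $\boldsymbol u_i^H\boldsymbol a_j$, $j\ne i$, are independent by (A). They are $1$-SG by (4) with $\boldsymbol z$ a multiple of $\boldsymbol u_i$. Sum over the possible indices in (8), and apply Lemma 1 first to these scalars and then to $\boldsymbol a_i$:

$$
\mathbb Ee^{\theta\lambda}
\le\sum_{i=1}^M\mathbb E\Big[e^{t\|\boldsymbol a_i\|^2}\prod_{j\ne i}\mathbb E\big(e^{|\boldsymbol u_i^H\boldsymbol a_j|^2/2}\,\big|\,\boldsymbol a_i\big)\Big]
\le M\,2^{M-1}(1-t)^{-N}. \tag{9}
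$$

Since $P_{FA}=\mathbb P\{\lambda>Nd\}$, Markov's inequality yields (6).

Finally, $-\theta d-\log(1-t)$ is convex in $\theta$, and it is stationary when $d(1-t)=1+(M-1)\theta$. For $M\ge2$ and $d>1$, the positive root of this quadratic is (7). The equation itself shows that $t<1$ there. $\square$

## 4. NUMERICAL RESULTS

We evaluate the bounds for $M=4$ and $\sigma_w^2=1$, as in the false-alarm example of [1], and choose $\delta=2$. Then $\theta_*=(\sqrt{37}-5)/6$. Each bound has the form $Ce^{-\kappa N}$, with the same $\kappa\approx0.10045$. The table lists the smallest $N$ at which each one certifies $P_{FA}\le10^{-3}$. The entries are computed from the formulas, without simulation.

| Bound | $C$ | $N$ |
|---|---|---|
| [1, Theorem 2] | 16384 | 166 |
| [1, Remark 4] | 256 | 124 |
| Equation (6) | 32 | 104 |

## 5. CONCLUSION

For independent SG antenna records, the false-alarm bound of [1] follows from the pointwise inequality (8) and one Gaussian integral. No sub-exponential calculus, splitting into real and imaginary parts, or MGF bound for absolute values is needed, and the prefactor drops by $8^{M-1}$. The exponent is unchanged. As in [1], the bound at a fixed threshold needs $N$ of order $M^2$ to be informative, so estimates such as [6, 7, 9] remain preferable for large arrays.
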